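# LASTING SPECIALIZATION AND JOB ROTATION IN LARGE COMMUNITIES WITH AN INTERIOR EVOLUTIONARILY STABLE STRATEGY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ identical agents who play a matrix game with one another and learn by the generalized replicator dynamics of Borkar, Jain and Rangarajan. The game may have any number of strategies and need not have a potential. We assume that it has an interior evolutionarily stable strategy $x$. On every interior trajectory, the total weight of strategy $i$ then eventually stays within a constant, independent of $N$, of $Nx_i$. Whether individuals keep their strategies is decided, ties apart, by an assignment problem. If the diagonal is the unique minimal assignment of the payoff matrix, then from random initial profiles, with probability tending to one, all but $o(N)$ agents devote nearly all their time to one fixed strategy up to time $\exp(N^{1/8})$. If another assignment is smaller, a positive fraction of a large community never settles on a pure strategy. If the payoffs satisfy a strict triangle inequality, specialization is permanent: with probability tending to one, all but $N^{1-\gamma}$ agents converge to pure strategies, for some $\gamma>0$. The exceptional agents cannot in general be removed.

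## I. INTRODUCTION

A community can keep all of its tasks staffed in several ways. Every member may do a little of everything. Each may do one task at a time while the tasks pass from hand to hand. Or each may take up one occupation and keep it. The totals are the same in all three cases, but only the last is a lasting division of labour. We ask when it arises among identical, selfish learners.

Borkar, Jain and Rangarajan [1] proposed a model for this question. There are $N\ge2$ agents, $s\ge2$ strategies and a payoff matrix $A=(a_{ij})$. Agent $\alpha$ holds a mixed strategy $p^\alpha$, plays against all the others, and follows

$$\dot p^\alpha_i=p^\alpha_i\sum_{\beta\ne\alpha}\big[(Ap^\beta)_i-p^\alpha\cdot Ap^\beta\big].\tag{1}$$

This is the generalized replicator dynamics (GRD). A state in which every agent is pure is called a corner. The authors of [1] located the stable corners that use all strategies. For $s\le3$ they gave conditions making every other corner unstable at large $N$. From this and from simulations they argued that a large community typically flows to a fully diversified corner [1,2]. They left open when specialization is guaranteed, and how to treat larger $s$.

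Later work explains why mixed states are not attractors: only strict equilibria are asymptotically stable under (1) and related rules [3,4]. Crawford [5] had already found that individual learning can destabilize a mixed evolutionarily stable strategy (ESS). These results do not say where trajectories go. Hopkins [6] studied the aggregate behaviour of an infinite population of learners, and Oechssler [7] that of agents who are pure by assumption. The global results we know of on the sorting of mixed learners into fixed roles concern potential games, notably market entry games [8,9] and congestion games [10]. Polymorphism produced by demographic noise in the Hawk–Dove game is treated in [11]. For $s\ge3$, a generic game of the form (1) has no potential.

We give a global analysis of (1) for games with an interior ESS and any $s$. Diversity always emerges, and lasting specialization need not. We find the threshold between specialization and job rotation. On an explicit open set of matrices, we prove that from a random start nearly every agent of a large community converges to a pure strategy, with high probability. This set contains games in which, for infinitely many $N$, no interior trajectory converges to a corner.

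Section II introduces coordinates and the conditions on $A$. Section III states the results, and Section IV discusses them. The main proofs are in the appendices.

## II. THE COMMON FIELD; CONDITIONS ON THE PAYOFFS

### A. Preliminaries

**Notation, and a measure of lasting specialization**

Let $J$ be the simplex of mixed strategies, with vertices $e_i$, and put $e_{ij}=e_i-e_j$. Let $V=\{v\in\mathbb R^s:\sum_i v_i=0\}$, let $\Pi$ be the orthogonal projection onto $V$, and put $d=s-1$. Norms are Euclidean. As in [1], we may replace $A$ in (1) by the matrix $H$ with entries $h_{ij}=a_{ij}-a_{jj}$. All trajectories lie in the interior of $J^N$. Define

$$n(t)=\sum_\alpha p^\alpha(t),\qquad X^\alpha(t)=\int_0^tp^\alpha(u)\,du,\qquad \Theta(t)=\frac1{Nt}\sum_\alpha\Big(t-\max_iX^\alpha_i(t)\Big).$$

Thus $\Theta$ is the average fraction of her past that an agent has spent outside her main occupation. Agents who are always pure but keep changing jobs have a large $\Theta$.

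In a *random start*, the $p^\alpha(0)$ are independent with a common density on $J$. The density does not depend on $N$ and is bounded above and below by positive constants. The uniform density is an example. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Positive constants $C,c$ may change from line to line. They depend only on $A$ and, for random starts, on the density.

**The common field**

Put $\phi(y)=\log\sum_ie^{y_i}$, $\sigma=\nabla\phi$ and $y^\alpha=\Pi\log p^\alpha$. Then $p^\alpha=\sigma(y^\alpha)$, and the derivative of $\sigma$ is $\sum_{i<j}p_ip_j\,e_{ij}e_{ij}^T$. Equation (1) becomes $\dot y^\alpha=\Pi H(n-p^\alpha)$, that is,

$$y^\alpha(t)=y^\alpha(0)+z(t)-\Pi HX^\alpha(t),\qquad z(t)=\int_0^t\Pi Hn(u)\,du.\tag{2}$$

Each agent responds to the common field $z$ and to her own history.

For a random start, the density of $y^\alpha(0)$ on $V$ is comparable to $\prod_i\sigma_i(y)$. It therefore lies between $ce^{-C|y|}$ and $Ce^{-c|y|}$. Hence the event

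$$\Omega=\Big\{\max_\alpha|y^\alpha(0)|\le C\log N,\ \ \sum_\alpha|y^\alpha(0)|\le CN\Big\}$$

holds w.h.p. for a suitable $C$.

### B. Conditions on the payoff matrix

The first two conditions are those of [1].

**A1**: The ordinary replicator equation for $A$ has an isolated interior equilibrium $x$. In particular $\Pi Hx=0$.

**A2**: $h_{ij}>0$ for all $i\ne j$.

We use three more.

**A3**: There is $\kappa>0$ with $v\cdot Hv\le-\kappa|v|^2$ for all $v\in V$.

**A4** (assignment condition): $\sum_ia_{ii}<\sum_ia_{\pi(i)i}$ for every permutation $\pi$ other than the identity.

**A5** (triangle inequality): $h_{jk}<h_{ji}+h_{ik}$ for all distinct $i,j,k$.

Together, **A1** and **A3** say that $x$ is an interior ESS [12]. Condition **A3** implies $h_{ij}+h_{ji}>0$ for $i\neq j$.

Condition **A4** is a strict form of cyclic monotonicity [13]. It says that $\sum_lh_{i_{l+1}i_l}>0$ around every cycle of distinct strategies. Equivalently, there is $\mu\in\mathbb R^s$ with

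$$g_{ij}:=h_{ij}-\mu_i+\mu_j>0\qquad(i\ne j).\tag{3}$$

To find $\mu$, give the arc $j\to i$ the length $h_{ij}-\epsilon$, with $\epsilon>0$ so small that all cycles remain positive. Then let $\mu_i$ be the length of a shortest path from $1$ to $i$.

Clearly **A2** implies **A4**. So do **A3** and **A5** together, since the triangle inequality shortens any cycle to one with two arcs.

## III. GLOBAL DYNAMICS: DIVERSITY AND LASTING SPECIALIZATION

### A. Diversity on every interior trajectory

**Theorem 3.1** Assume **A1** and **A3**. For every $N$ and every interior trajectory,

$$\limsup_{t\to\infty}|n(t)-Nx|\le C,$$

where $C$ depends only on $s$, $\kappa$ and an upper bound for $\|H\|$. For a random start, on $\Omega$ we have $|n(t)-Nx|\le C(1+1/t)$ for all $t>0$.

The proof is in Appendix A. The error corresponds to a bounded number of agents, however large the community. In [1], a bound of this kind was obtained for stable, fully diversified corners. Here it holds along the motion, whether or not the motion converges.

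### B. The threshold between specialization and rotation

**Theorem 3.2** Assume **A1** and **A3**.

(i) Suppose **A4** holds. From a random start, w.h.p. all but $CN^{23/24}$ agents $\alpha$ have a strategy $i(\alpha)$, independent of time, such that

$$X^\alpha_{i(\alpha)}(t)\ge(1-2N^{-1/24})\,t\qquad\text{for all } N^{1/3}\le t\le\exp(N^{1/8}).$$

(ii) Suppose $\sum_ia_{\pi(i)i}<\sum_ia_{ii}$ for some permutation $\pi$. Then for all $N\geq N_0(A)$, every interior trajectory has $\liminf_{t\to\infty}\Theta(t)\ge c$, and at least $cN$ of its agents do not converge to a pure strategy. From a random start, w.h.p. $\Theta(t)\ge c$ for all $t\ge C\log N$.

The proof occupies Appendices B and C. The two cases cover all matrices satisfying **A1** and **A3**, except those on finitely many hyperplanes.

Lemma 5 below applies in both cases. From a random start, over the time range in (i), it shows that w.h.p. most agents are nearly pure at most instants. In case (ii), therefore, agents pass from one pure strategy to another. This is what we call job rotation.

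### C. Permanent specialization

The triangle inequality removes the time horizon.

**Theorem 3.3** Assume **A1**, **A3** and **A5**. There is $\gamma>0$ such that from a random start, w.h.p., all but $N^{1-\gamma}$ agents converge to pure strategies as $t\to\infty$. For each $i$, the number converging to $e_i$ is $Nx_i+O(N^{1-\gamma})$.

The proof is in Appendix D. For every $s$ the hypotheses define an open set, which contains the matrix with all off-diagonal $h_{ij}$ equal to $1$.

As an illustration, take

$$A=\begin{pmatrix}0&1&b\\ b&0&1\\ 1&b&0\end{pmatrix},\qquad -1<b<1 .$$

The barycentre is an ESS throughout this range, and it attracts every interior solution of the ordinary replicator equation. Under GRD, jobs rotate if $b<0$. Theorem 3.2(i) applies if $b>0$, and Theorem 3.3 applies if $b>1/2$.

The exceptional agents in Theorem 3.3 are unavoidable.

**Proposition 3.4** If $b=2/3$ and $N=3k+2$, no interior trajectory converges to a corner.

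**Proof**: A limiting corner must be a Nash equilibrium, since the relative weight of a strictly better reply would grow near it. At a corner with counts $n$, an agent moving from $i$ to $i+1$ (mod 3) gains

$$\tfrac13\big[(n_i-k)-4(n_{i+1}-k)\big].$$

At a Nash corner, $n_i>k$ therefore forces $n_{i+1}>k$. Some $n_i$ exceeds $k$, so all three do, and $N\ge3k+3$. This is a contradiction. $\Box$

This matrix satisfies all of **A1**–**A5**. So even under the conditions of [1], large $N$ does not guarantee convergence to a corner.

### D. Three strategies under the original conditions

For $s=3$, the conditions **A1** and **A2** do not imply **A3**. They still suffice on every fixed time horizon.

**Theorem 3.5** Let $s=3$ and assume **A1** and **A2**. Fix $T\ge2$ and $\delta>0$. From a random start, w.h.p. $|n(t)/N-x|\le\delta$ for $\delta\le t\le T$, and

$$\Theta(T)\le C\,\frac{\log T}{T},$$

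where $C$ is independent of $T$ and $\delta$.

The proof is in Appendix E.

## IV. DISCUSSION AND CONCLUSIONS

For games with an interior ESS, the picture is as follows.

(i) Diversity is restored from every interior state, with a bounded error in the counts. This bears on the acceptance of innovations, discussed in [1]. Suppose the game enlarged by a new strategy has an interior ESS, and every agent gives every strategy some positive weight. Then a large community adopts the new strategy in nearly its equilibrium proportion.

(ii) Evolutionary stability does not decide whether individuals acquire lasting occupations. The assignment condition does, in the sense of Theorem 3.2. By (3), it is the diagonal subdominance **A2** of [1], required only after adding suitable constants to the rows of $A$.

(iii) Two effects combine. While an agent mixes, the motion of nearby agents in the common field expands volume, so long mixing is unlikely. Under **A4**, with the totals held near $Nx$, the time spent outside one's main occupation is in turn controlled, on average, by the time spent mixing.

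(iv) The triangle inequality preserves the order in which agents are prepared to leave a strategy, as long as the more committed agent is nearly pure. Any continuing unrest is then absorbed by the less committed agents. This is why most agents can converge even when the community as a whole cannot reach a corner.

We do not know whether the horizon in Theorem 3.2(i) can be made infinite without **A5**. Nor do we know whether the number of exceptions in Theorem 3.3 is bounded in $N$. The exponents have not been optimized. Apart from Theorem 3.5, specialization in games without an interior ESS is not treated here.

## APPENDIX A

We prove Theorem 3.1. Put $D=n-Nx$. Under **A1**, $\dot y^\alpha=\Pi H(D-p^\alpha)$ and $\dot z=\Pi HD$.

**Lemma 1** Let $u\in\mathbb R^s$ and $v=\sum_{i<j}f_{ij}e_{ij}$, where each $f_{ij}$ is a nonnegative multiple of $u_i-u_j$. Then $|f_{ij}|\le C|v|$.

**Proof**: We may assume $u_i\ne u_j$. Sum the components of $v$ over $I=\{k:u_k\ge\max(u_i,u_j)\}$. The result is the sum of $|f_{kl}|$ over pairs with exactly one member in $I$, and $\{i,j\}$ is such a pair. $\Box$

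For $v\in V$ such that $Nx+v$ has positive entries, define

$$W_v(t)=\max_{\xi\in V}\Big\{(Nx+v)\cdot\xi-\sum_\alpha\big[\phi(y^\alpha(t)+\xi)-\phi(y^\alpha(t))\big]\Big\}\ge0 .$$

The function in braces has negative definite Hessian on $V$ and tends to $-\infty$ at infinity. So the maximizer $\xi$ is unique and smooth in $t$. It is characterized by $\sum_\alpha r^\alpha=Nx+v$, where $r^\alpha=\sigma(y^\alpha+\xi)$. In particular $W_v(t)=0$ when $D(t)=v$.

We have

$$r^\alpha-p^\alpha=\sum_{i<j}\frac{p_i^\alpha p_j^\alpha(e^{\xi_i}-e^{\xi_j})}{\sum_kp_k^\alpha e^{\xi_k}}\,e_{ij}.$$

The signs of the coefficients do not depend on $\alpha$. Applying Lemma 1 to the sum over $\alpha$ gives

$$\sum_\alpha|r^\alpha-p^\alpha|\le C|D-v|.\tag{4}$$

It follows that

$$\dot W_v=\sum_\alpha(p^\alpha-r^\alpha)\cdot\dot y^\alpha=(D-v)\cdot HD+O(|D-v|),\tag{5}$$

uniformly in $N$ and $v$. So far only **A1** has been used.

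**Lemma 2** Under **A1** and **A3**, $|D(t)|\le C(1+|D(\tau)|)$ whenever $t\ge\tau$.

The proof packs directions on a sphere, in the spirit of length bounds for curves of steepest descent [14].

**Proof**: Let $\Lambda$ be large. The constants below do not depend on it. Put $R_j=\Lambda^j(1+|D(\tau)|)$ and suppose $|D(t)|>R_q$. We shall bound $q$.

For $1\le j\le q$, let $\tau_j$ be the last time before $t$ at which $|D|=R_j$. Let $\ell_j=t-\tau_j$, write $\langle\cdot\rangle_j$ for the average over $[\tau_j,t]$, and put $k_j=\langle D\rangle_j$. On this interval $|D|\ge R_j\ge\Lambda$.

Integrate (5) over $[\tau_j,t]$ with $v=D(\tau_j)$. Since $W_v(\tau_j)=0\le W_v(t)$,

$$\kappa\langle|D|^2\rangle_j\le CR_j|k_j|+C\langle|D|\rangle_j .$$

For large $\Lambda$ the last term can be absorbed on the left. Thus $R_j^2\le\langle|D|^2\rangle_j\le CR_j|k_j|$. Together with $|k_j|^2\le\langle|D|^2\rangle_j$, this gives

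$$|k_j|\ge cR_j,\qquad\langle|D|^2\rangle_j\le CR_j^2 .\tag{6}$$

Let $i<j$ and $u\in[\tau_j,t]$. By (6),

$$\Big|\int_{\tau_i}^uD-\ell_ik_i\Big|\le\int_{\tau_j}^t|D|\le\frac1{R_j}\int_{\tau_i}^t|D|^2\le\frac{C\ell_iR_i}{\Lambda}.$$

Next integrate (5) over $[\tau_i,u]$ with $v=D(u)$. Now $W_v(u)=0\le W_v(\tau_i)$, so

$$-D(u)\cdot H\int_{\tau_i}^uD\le C\ell_i\big(R_i^2+|D(u)|\big).$$

Combining the two estimates gives $-D(u)\cdot Hk_i\le C(R_i^2+|D(u)|R_i/\Lambda)$. Averaging over $u$ gives $-k_j\cdot Hk_i\le CR_iR_j/\Lambda$.

Let $\hat k_j=k_j/|k_j|$. By (6), we can fix $\Lambda$ so that $-\hat k_j\cdot H\hat k_i\le\kappa/2$ for all $i<j$. But $-\hat k_i\cdot H\hat k_i\ge\kappa$. The unit vectors $\hat k_1,\dots,\hat k_q$ are therefore at mutual distance at least $\kappa/(2\|H\|)$, which bounds $q$. $\Box$

**Proof of Theorem 3.1**: By (5),

$$\dot W_0\le-\tfrac\kappa2|D|^2+C.\tag{7}$$

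Since $W_0\ge0$, we have $|D(\tau)|\le C$ for some $\tau$. Lemma 2 gives the first assertion.

Now work on $\Omega$, with $t\le1$. The function $\psi(y)=\phi(y)-x\cdot y$ satisfies $c|y|\le\psi(y)\le C(1+|y|)$ on $V$, and

$$W_0=\sum_\alpha\psi(y^\alpha)-\min_{\xi\in V}\sum_\alpha\psi(y^\alpha+\xi).$$

We have $W_0(0)\le CN$, and hence $W_0(t)\le CN$ by (7). By (2), $\sum_\alpha|y^\alpha-z|\le CN$, so the choice $\xi=-z$ shows that the minimum is at most $CN$. Thus $\sum_\alpha|y^\alpha|\le CN$, and the minimizer satisfies $\sum_\alpha|y^\alpha+\xi|\le CN$. Consequently $|z|\le C$ and $|\xi|\le C$.

Convexity gives $W_0\le-\xi\cdot D\le C|D|$. So (7) implies $\dot W_0\le-cW_0^2+C$, and hence $W_0(t)\le C/t$. Integrating (7) over $[t/2,t]$ now gives a time in that interval at which $|D|\le C/t$. Lemma 2 proves the second assertion for $t\le1$, and then for all $t$. $\Box$

We record that on $\Omega$, for all $t,u\ge0$,

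$$|z(t+u)-z(t)|\le C(1+u),\qquad\int_0^t|D|\le C(N+t).\tag{8}$$

## APPENDIX B

We bound the time that agents spend mixing. Put

$$m(p)=p\cdot Hp=\sum_{i<j}(h_{ij}+h_{ji})p_ip_j .$$

Under **A2** or **A3**, this is comparable to $1-\max_ip_i$.

Let $\ell\ge1$, let $\zeta:[0,\ell]\to V$ be piecewise continuous, and let $w\in V$. The *test agent* with start $w$ in the field $\zeta$ is the solution of

$$y(u)=w+\zeta(u)-\Pi HX(u),\qquad X(u)=\int_0^u\sigma(y).$$

Write $M_\zeta(w)=\int_0^\ell m(\sigma(y(u)))\,du$. By (2), agent $\alpha$ on $[t,t+\ell]$ is the test agent with start $y^\alpha(t)$ in the field $z(t+\cdot)-z(t)$.

The point $y-\zeta$ moves in the vector field $-\Pi H\sigma(\cdot+\zeta)$, whose divergence on $V$ is $m$. Liouville's formula shows that

$$w\mapsto w-\Pi HX(\ell)\quad\text{is a diffeomorphism of $V$ with Jacobian } e^{M_\zeta(w)}.\tag{9}$$

This map moves points by at most $C\ell$. Hence, for every field,

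$$\int_{|w|\le R}e^{M_\zeta(w)}\,dw\le C(R+\ell)^d.\tag{10}$$

The actual field depends on the agents, so (10) cannot be applied to it directly. We shall instead count the possible fields and take a union bound. A similar comparison of counting with volume growth underlies invariance entropy in control theory [15].

Say that $\zeta'$ *shadows* $\zeta$ if, for every start $w$, the values of $M$ and of each $X_i(\ell)$ in the two fields differ by at most $1$. By Gronwall's inequality, this holds whenever

$$\int_0^\ell\min(1,|\zeta-\zeta'|)\,du\le e^{-C\ell}.\tag{11}$$

For the rest of this appendix assume **A1** and **A3**.

**Lemma 3** On $\Omega$, for each $t>0$, the field $z$ extends holomorphically to the disc of radius $c\min(t,1)$ about $t$. On that disc $|z-z(t)|\le C$.

**Proof**: Fix a real $t_0\ge0$, and put

$$B=1+|D(t_0)|,\qquad c_{ij}=\sum_\alpha p_i^\alpha(t_0)p_j^\alpha(t_0),\qquad L=\sum_{i<j}c_{ij}e_{ij}e_{ij}^T .$$

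The matrix $L$ is positive definite on $V$. Solve the equations along the complex ray $t_0+re^{\mathrm i\theta}$, with $|\theta|<\theta_0$, for as long as $\max_\alpha|y^\alpha-y^\alpha(t_0)|\le\delta$. Here $\theta_0$ and $\delta$ are small constants, and dot products are extended bilinearly.

In this region $p_i^\alpha=p_i^\alpha(t_0)(1+O(\delta))$. Therefore

$$\dot D=LHD+\sum_{i<j}c_{ij}\epsilon_{ij}e_{ij},\qquad|\epsilon_{ij}|\le C(1+\delta|D|).$$

Put $E=D-D(t_0)$ and $f_{ij}=c_{ij}\,e_{ij}\cdot L^{-1}E$. Then $E=\sum_{i<j} f_{ij}e_{ij}$. Lemma 1, applied to real and imaginary parts, gives $|f_{ij}|\le C|E|$. Also $\operatorname{Re}(\bar E\cdot HE)\le-\kappa|E|^2$. For small $\theta_0$ and $\delta$ we obtain

$$\frac d{dr}\big(\bar E\cdot L^{-1}E\big)=2\operatorname{Re}\Big[e^{\mathrm i\theta}\Big(\bar E\cdot HD+\sum_{i<j}\bar f_{ij}\epsilon_{ij}\Big)\Big]\le-\frac\kappa2|E|^2+CB^2 .$$

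The quantity being differentiated is nonnegative and starts at zero. Hence $\int_0^r|E|^2\le CB^2r$, and so $\int_0^r|D|\le CBr$. Thus $z$ and all the $y^\alpha$ move by at most $CBr$.

The solution therefore stays in the region for $r\le c/B$. The solutions along the rays depend holomorphically on the endpoint, and so define a continuation to this sector.

Finally, take $t_0=t-c'\min(t,1)$ with $c'$ small. Theorem 3.1 gives $B\le C/\min(t,1)$, so the sector contains a disc of the required size. $\Box$

**Lemma 4** For $\ell\ge1$ there is a nonrandom set $\mathcal Z_\ell$ of at most $e^{C\ell^3}$ fields with the following property. On $\Omega$, for every $t\ge0$, some member of $\mathcal Z_\ell$ shadows $z(t+\cdot)-z(t)$ on $[0,\ell]$.

**Proof**: This is the usual count for analytic functions [16]. Let $\epsilon=e^{-C'\ell}$ with $C'$ large, and set the approximating field to zero on $[0,\epsilon]$. Divide $[\epsilon,\ell]$ into $O(\ell)$ intervals. An interval with left endpoint $u$ is to have length at most half the radius $c\min(u,1)$ of Lemma 3.

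On each interval, expand the field in a Taylor series in the variable scaled by this radius. By Cauchy's estimate and (8), the coefficients are $O(\ell)$. Accuracy $\epsilon$ requires $O(\ell)$ coefficients, each rounded to one of $e^{O(\ell)}$ values. This gives $e^{O(\ell^3)}$ fields, and (11) holds. $\Box$

**Lemma 5** From a random start, w.h.p., for all $t\ge0$,

$$\sum_\alpha\int_0^tm(p^\alpha)\le CN(1+tN^{-1/3})\log(N+t).$$

**Proof**: The velocity $\dot y^\alpha$ does not depend on $y^\alpha$, so GRD preserves Lebesgue measure on $V^N$; see [12,17]. The joint density of the $y^\alpha(t)$ is thus at most $C^N$ at every time.

Let $\ell=\lceil N^{1/3}\rceil$ and fix an integer $t\ge0$. Suppose that $\Omega$ holds and

$$\sum_\alpha\int_t^{t+\ell}m(p^\alpha)>(d+2)N\log(N+t).$$

Then $|y^\alpha(t)|\le C(N+t)$ for all $\alpha$, by (2) and (8). Moreover, some $\zeta\in\mathcal Z_\ell$ satisfies

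$$\sum_\alpha M_\zeta(y^\alpha(t))>(d+2)N\log(N+t)-N.$$

By (10) and Markov's inequality for Lebesgue measure, this event has probability at most

$$e^{C\ell^3}\,C^N\,(N+t)^{dN}\,(N+t)^{-(d+2)N}.$$

For large $N$, this is at most $(N+t)^{-N}$. The sum over all integers $t\geq0$ tends to zero as $N\to\infty$. Covering $[0,t]$ by consecutive windows of length $\ell$ completes the proof. $\Box$

## APPENDIX C

The next inequality turns a bound on mixing into a bound on the time spent outside one's main occupation. It does not need **A3**.

**Lemma 6** Under **A1** and **A4**, every interior trajectory satisfies

$$Nt\,\Theta(t)\le C\Big(N+\sum_\alpha|y^\alpha(0)|+\int_0^t|D|+\sum_\alpha\int_0^tm(p^\alpha)\Big).$$

**Proof**: Let $G=(g_{ij})$ be as in (3), with zero diagonal. Then $p\cdot Gp=m(p)$ on $J$. Put $w^\alpha=y^\alpha(0)-GX^\alpha(t)\in\mathbb R^s$, and

$$U(t)=\min_{\xi\in V}\sum_\alpha\big[\phi(w^\alpha+\xi)-x\cdot\xi\big].$$

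This is the dual value of an entropy-regularized assignment of agents to strategies [18].

By (2), $\Pi w^\alpha=y^\alpha-z+t\Pi\mu$, which differs from $y^\alpha$ by a vector common to all agents. At the minimizer, the profiles $\sigma(w^\alpha+\xi)$ sum to $Nx$. They are therefore the profiles $r^\alpha$ of Appendix A for $v=0$. By (4),

$$\dot U=-\sum_\alpha r^\alpha\cdot Gp^\alpha\ge-\sum_\alpha m(p^\alpha)-C|D|.$$

Since $\phi(y)\ge x\cdot y$, we also have $U(0)\ge-\sum_\alpha|y^\alpha(0)|$.

For an upper bound, use $\phi(y)\le\sigma(y)\cdot y+\log s$ and $\sum_\alpha r^\alpha=Nx$. This gives

$$U(t)\le N\log s+\sum_\alpha|y^\alpha(0)|-\sum_\alpha r^\alpha\cdot GX^\alpha(t).$$

The off-diagonal entries of $G$ are positive. So every component of $GX^\alpha(t)$ is at least $c(t-\max_iX_i^\alpha(t))$, and the last sum is at least $cNt\,\Theta(t)$. Comparing the two bounds on $U(t)$ proves the lemma. $\Box$

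**Proof of Theorem 3.2(i)**: Lemmas 5 and 6 and (8) give, w.h.p.,

$$\Theta(t)\le C\big(t^{-1}+N^{-1/3}\big)\log(N+t)\qquad\text{for all }t>0.\tag{12}$$

Consider the times $t_k=2^kN^{1/3}\le2\exp(N^{1/8})$, with $k\geq0$. There are $O(N^{1/8})$ of them, and at each one $\Theta\le CN^{-1/3+1/8}$. Put $\epsilon=N^{-1/24}$. By Markov's inequality, all but

$$CN^{1-1/3+1/4}/\epsilon=CN^{23/24}$$

agents satisfy $t_k-\max_iX_i^\alpha(t_k)\le\epsilon t_k$ at all these times.

Consider such an agent, and let $i$ be her main strategy at $t_{k+1}$. Since $t-X_i^\alpha(t)$ is nondecreasing, it is at most $2\epsilon t$ on $[t_k,t_{k+1}]$. For large $N$, it follows that $i$ is also her main strategy at $t_k$. The same strategy therefore serves throughout. $\Box$

**Proof of Theorem 3.2(ii)**: Some cycle $i_1,\dots,i_k,i_{k+1}=i_1$ of $\pi$ has $\sum_lh_{i_{l+1}i_l}=-a<0$. Let $0<\epsilon<1/(4s)$. Suppose that at time $t$ there is, for each $l$, an agent $\alpha_l$ with $X^{\alpha_l}_{i_l}(t)\ge(1-\epsilon)t$.

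The set of $u\le t$ with $p^{\alpha_l}_{i_l}(u)<1/2$ has measure at most $2\epsilon t$. So at some $u\in[t/2,t]$, all $k$ of these probabilities are at least $1/2$. The common field cancels around the cycle, and (2) gives

$$0\ge\sum_l\big(y^{\alpha_l}_{i_{l+1}}(u)-y^{\alpha_l}_{i_l}(u)\big)\ge\frac{at}2-C\epsilon t-C\max_\alpha|y^\alpha(0)|.$$

Fix $\epsilon$ small. The inequality is then impossible for $t>C\max_\alpha|y^\alpha(0)|$.

At each such time there is therefore a strategy $i$ with $X_i^\alpha(t)\le(1-\epsilon)t$ for all $\alpha$. Whether or not $i$ is the main strategy of $\alpha$, this implies $t-\max_jX_j^\alpha(t)\ge\epsilon X_i^\alpha(t)$. Hence

$$\Theta(t)\ge\epsilon\Big(\min_jx_j-\frac1{Nt}\int_0^t|D|\Big).$$

Theorem 3.1 and (8) give both assertions about $\Theta$.

The same argument shows that some $e_i$ is the limit of no agent. Since $\liminf n_i\ge Nx_i-C$, at least $Nx_i-C$ agents fail to converge to a pure strategy. $\Box$

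## APPENDIX D

We prove Theorem 3.3. We first show that by time $T=N^{1/4}$, most agents have many colleagues who are less committed to the same strategy. We then show that this protects them for ever.

Let $0<\epsilon<1/10$ be small, and put $R=N^\epsilon$. The constants below do not depend on $\epsilon$, and $N$ is large in terms of $\epsilon$. We work on $\Omega$.

**Step 1: Most agents are good.** Call $\alpha$ *good for* $i$ if

$$|y^\alpha(0)|\le\epsilon\log N,\qquad T-X_i^\alpha(T)\le R,\qquad\int_0^Tm(p^\alpha)\le s\log R .$$

W.h.p. at most $N^{1-c\epsilon}$ agents fail the first condition, by the exponential tail of the initial density. Since **A4** holds, (12) shows that w.h.p. at most $CN\log N/R$ agents fail the second condition for every $i$.

It remains to count agents who satisfy the first two conditions and fail the third. Fix $i$ and $\zeta\in\mathcal Z_T$. Consider the starts $w$ for which

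$$|w|\le R,\qquad T-X_i(T)\le R+1,\qquad M_\zeta(w)\ge s\log R-1 .$$

The map (9) sends this set into a ball of radius $CR$ about $-T\Pi He_i$. Its measure is thus at most $CR^dR^{-s}=C/R$.

By Chernoff's bound, the probability that this set contains more than $C'N/R$ of the initial points is at most $e^{-N/R}$. There are at most $s\,e^{CN^{3/4}}$ pairs $(i,\zeta)$, so a union bound applies. By Lemma 4, the number of agents in question is w.h.p. $O(N/R)$.

Hence, for some $\gamma>0$ depending on $\epsilon$, w.h.p. all but $N^{1-\gamma}$ agents are good for some strategy.

**Step 2: Less committed colleagues.** Fix $\alpha$, good for $i$. For any agent $\beta$ and any $j\ne i$, put

$$u^\beta_j=\log\frac{p_j^\beta}{p_i^\beta}-\log\frac{p_j^\alpha}{p_i^\alpha}.$$

Inequalities involving $u^\beta$ are meant componentwise. We claim that there is a set $\mathcal F$ of at least $N^{9/10}$ agents with

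$$u^\beta(T)>0,\qquad T-X_i^\beta(T)\le CR\qquad(\beta\in\mathcal F).\tag{13}$$

On the unit ball about $y^\alpha(t)$, the derivative of $\sigma$ has norm at most $Cm(p^\alpha(t))$. Consider two test agents in the actual field $z$ that remain in this moving ball during a subinterval of $[0,T]$. By Gronwall's inequality, their distance changes, in either direction of time, by a factor of at most

$$\Lambda=e^{Cs\log R}=N^{Cs\epsilon}.$$

Let $y^*$ be the test agent with $y^*(T)=y^\alpha(T)-\Pi e_i/(4\Lambda)$. Followed backwards, she stays within $1/4$ of $y^\alpha$. Any agent $\beta$ starting within $1/(8\Lambda^2)$ of $y^*(0)$ stays within $1/(8\Lambda)$ of $y^*$. For such an agent,

$$u^\beta_j(T)\ge\frac1{4\Lambda}-\frac{\sqrt2}{8\Lambda}>0 .$$

Also $p_j^\beta\le Cp_j^\alpha$ on $[0,T]$ for every $j$. Thus $\beta$ satisfies (13).

To count these agents, consider all balls of radius $1/(8\Lambda^2)$ centred in $\{|w|\le\epsilon\log N+1\}$. Each contains a cube of a fixed grid of mesh $c\Lambda^{-2}$. There are polynomially many relevant cubes, and each has initial probability at least $N^{-C\epsilon}$. Fix $\epsilon$ so small that $C\epsilon<1/20$. By Chernoff's bound, w.h.p. every one of these cubes contains at least $N^{9/10}$ initial points. This proves the claim for all good agents at once.

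**Step 3: Preservation of order.** For $j,k\ne i$, put $b_{jk}=h_{ji}+h_{ik}-h_{jk}$. These numbers are positive, by **A5** if $j\ne k$ and by **A3** if $j=k$. From (2),

$$\dot u_j^\beta=\sum_{k\ne i}b_{jk}(p_k^\beta-p_k^\alpha).\tag{14}$$

Let $\eta=1-p_i^\alpha$ and $Z^\beta=1+\sum_{l\ne i}p_l^\alpha(e^{u_l^\beta}-1)$. Then $p_i^\beta=p_i^\alpha/Z^\beta$, and $p_k^\beta=p_k^\alpha e^{u_k^\beta}/Z^\beta$ for $k\ne i$. Substitution gives

$$\dot u_j^\beta=\frac1{Z^\beta}\sum_{l\ne i}p_l^\alpha\big(e^{u_l^\beta}-1\big)\Big(b_{jl}-\sum_{k\ne i}b_{jk}p_k^\alpha\Big).$$

With $\eta_0=\min b_{jk}/(2\max b_{jk})$, we conclude that

$$u^\beta\ge0\ \text{ and }\ \eta\le\eta_0\quad\Longrightarrow\quad\dot u_j^\beta\ge c\,(1-1/Z^\beta)\ge0\ \text{ for all }j\neq i.\tag{15}$$

**Step 4: A good agent never leaves.** Let

$$\mathcal B=\{\beta:T-X_i^\beta(T)\le C_1R\},$$

with $C_1$ a large constant. Then $\mathcal F\subset\mathcal B$. For $\beta\notin\mathcal B$, integration of (14) gives

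$$u_j^\beta(T)\ge cC_1R-CR-C\log N\ge\log N.$$

By (8), $|\mathcal B|(T-C_1R)\le\int_0^Tn_i\le TNx_i+CN$. Hence

$$|\mathcal B|\le Nx_i+CN^{3/4+\epsilon}.\tag{16}$$

Suppose that at some time $t\ge T$ we have $u^\beta\ge0$ on $\mathcal F$ and $u^\beta\ge\log N$ outside $\mathcal B$. Then $p_i^\beta\le1-\eta$ on $\mathcal F$. Outside $\mathcal B$ we have $Z^\beta\ge\eta N$, and so $p_i^\beta\le1/(\eta N)$. Theorem 3.1 now gives

$$Nx_i-C\le n_i(t)\le|\mathcal B|-\eta|\mathcal F|+1/\eta .$$

By (16) and $|\mathcal F|\ge N^{9/10}$, this forces $\eta(t)<\eta_0/2$ for large $N$.

The supposition holds at time $T$. By (15), it continues to hold for as long as $\eta\le\eta_0$. By continuity, $\eta$ never reaches $\eta_0$. So (15) applies, for all $t\ge T$, to every $\beta\in\mathcal F\cup\mathcal B^c$.

**Step 5: Convergence.** If $\int_T^\infty\eta<\infty$, then $\eta\to0$, because $\dot\eta$ is bounded.

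Suppose instead that the integral diverges. For $\beta\in\mathcal F\cup\mathcal B^c$ we have $u^\beta(t)\ge u^\beta(T)>0$. Hence $1-1/Z^\beta\ge c_\beta\eta$ for some $c_\beta>0$, and (15) shows that every $u_j^\beta$ tends to infinity.

If $\eta$ stayed bounded away from zero along a sequence of times tending to infinity, then $p_i^\beta\to0$ along that sequence for all these $\beta$. This would give $Nx_i-C\le|\mathcal B|-|\mathcal F|$, contradicting (16). So $\eta\to0$ in this case too.

Thus every agent who is good for $i$ converges to $e_i$. By Theorem 3.1, at most $Nx_i+C$ agents converge to $e_i$. By Step 1, these numbers sum to at least $N-N^{1-\gamma}$. Each is therefore $Nx_i+O(N^{1-\gamma})$. $\Box$

## APPENDIX E

We prove Theorem 3.5. We use the planar Markus–Yamabe theorem [19]: if the Jacobian of a $C^1$ vector field on $\mathbb R^2$ has negative trace and positive determinant everywhere, then any zero of the field is globally asymptotically stable.

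Work on $\Omega$, and let $\nu_t$ be the empirical measure of the points $y^\alpha(t)-z(t)$. These points move with speed at most $C$. So for $t\le T$, the measure $\nu_t$ lies in the weakly compact set $\mathcal K$ of probability measures on $V$ with first moment at most $C(1+T)$. It is also Lipschitz in $t$ for the bounded-Lipschitz metric, uniformly in $N$. The field satisfies

$$\dot z=NF_{\nu_t}(z),\qquad z(0)=0,\qquad F_\nu(z)=\Pi H\int\sigma(z+w)\,d\nu(w).$$

The Jacobian of $F_\nu$ on $V$ is $\Pi HL$, where $L=\sum_{i<j}c_{ij}e_{ij}e_{ij}^T$ with all $c_{ij}>0$. Its trace is $-\sum_{i<j} c_{ij}(h_{ij}+h_{ji})<0$.

For the determinant, write $Hx=\lambda(1,1,1)^T$. By **A2**, $\lambda>0$. Evaluating $H$ on $x$ and on a basis of $V$ gives

$$3\lambda\det(\Pi H|_V)=\det H=h_{12}h_{23}h_{31}+h_{21}h_{32}h_{13}>0 .$$

Since $L$ is positive definite on $V$, the Jacobian has positive determinant.

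Let $z_\nu$ minimize $\int\psi(z+w)\,d\nu(w)$, with $\psi$ as in Appendix A. Then $\int\sigma(z_\nu+w)\,d\nu(w)=x$. Thus $z_\nu$ is a zero of $F_\nu$, and it is globally attracting. On $\mathcal K$, it is bounded by coercivity and continuous in $\nu$ by uniqueness.

The attraction is uniform. Indeed, $F_\nu$ depends continuously on $\nu$ in the local $C^1$ topology. Linear stability gives a neighbourhood of uniform exponential attraction for all nearby $\nu$, and every solution enters this neighbourhood. Put $r=1+\max_{\mathcal K}|z_\nu|$. By compactness, for every $0<\epsilon<1/2$ there is $\tau$ with the following property. For all $\nu\in\mathcal K$, every solution of $z'=F_\nu(z)$ starting within $r$ of $z_\nu$ is within $\epsilon$ of $z_\nu$ at all times after $\tau$.

Over a time interval of length $2\tau/N$, freezing $\nu_t$ changes the actual solution by $o(1)$, uniformly. Induction in steps of length $\tau/N$ therefore gives, for large $N$,

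$$|z(t)-z_{\nu_t}|\le2\epsilon\qquad(\tau/N\le t\le T).$$

As $\epsilon$ is arbitrary, this proves the assertion about $n(t)/N$. It also gives $\int_0^T|D|=o(N)$.

The paths $t\mapsto z_{\nu_t}$ are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem and (11), there is a finite nonrandom set of fields, independent of $N$, one of which shadows $z$ on $[0,T]$ when $N$ is large.

For each field $\zeta$ in this set, (10) and the exponential decay of the initial density give $\mathbb E\,e^{M_\zeta(y^\alpha(0))}\le CT^2$. By independence,

$$\mathbb P\Big(\sum_\alpha M_\zeta(y^\alpha(0))>N\log(2CT^2)\Big)\le2^{-N}.$$

Hence w.h.p. $\sum_\alpha\int_0^Tm(p^\alpha)\le CN\log T$. Since **A2** implies **A4**, Lemma 6 gives $T\Theta(T)\le C\log T$. $\Box$
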